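\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\RR{\mathbb{R}}
\def\C{\mathcal{C}}
\def\LL{\mathcal{L}}
\def\V{\mathcal{V}}
\def\supp{\operatorname{supp}}

\begin{document}

\begin{center}
{\large\bf The pattern completion capacity of symmetric\\ threshold-linear networks with sparse activity}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Curto and Morrison showed that the stable fixed points of a symmetric threshold-linear network have supports that form an antichain, and proposed these networks as models of pattern completion. We determine, to leading order in the exponent, how many sparse patterns their dynamics can actually complete. Call a network $(k,\ell)$-completing if \emph{every} stable fixed point has $k$ active neurons and is reached whenever at least $\ell$ of these neurons, and no others, are initially switched on. We prove that the largest number of stable fixed points of such a network on at most $n$ neurons is $(n/k)^{(1+o(1))\ell}$, as $n/k\to\infty$ with $k\ge2$ and $\ell/k$ bounded away from zero. This matches a packing bound that holds for any deterministic retrieval mechanism. In particular, exponentially many memories can each be completed from an arbitrarily small fixed fraction of their neurons, with no spurious stable states. In the same regime, the clique networks of Curto and Morrison can hold only a bounded number of memories. Our networks are inhibitory and have uniform drive. They store structured patterns, and their weights span several widely separated scales.
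\end{abstract}

\tableofcontents

\section{Introduction}

We consider networks of $n$ threshold-linear neurons with a common external drive,
\begin{equation}\label{eq:network}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,\qquad i\in[n],
\end{equation}
where $x_i\ge0$ is a firing rate and $[y]_+=\max\{y,0\}$. Throughout, $W$ is symmetric with zero diagonal, and rates are scaled so that $\theta=1$. A fixed point is called \emph{stable} if it is asymptotically stable. Its support, $\supp(x)=\{i : x_i>0\}$, is regarded as a stored pattern.

Curto and Morrison \cite{CM} proved that no stored pattern contains another. The activity therefore cannot settle stably on a fragment of a memory, which suggests that the network will complete the fragment. Their theorem concerns fixed points, however, and does not say where a trajectory started at a fragment goes. It may lose the neurons it began with, or end at an unrelated stable state. Here we ask how many patterns a network can hold if completion is required to succeed, for every stable state and every sufficiently large fragment.

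The rest of this section states the answer and compares it with earlier work. Section~\ref{sec:prelim} collects facts about gradient flows on products of simplices, and Section~\ref{sec:transfer} shows that networks can simulate these flows. Section~\ref{sec:geometry} constructs large codes from points on a sphere, and Section~\ref{sec:energy} builds a flow that completes their codewords. The main theorems are proved in Section~\ref{sec:proofs}.

\subsection{Completing networks}

For $\rho\subseteq[n]$, let $1_\rho\in\RR^n$ be the indicator vector of $\rho$.

\begin{definition}
Let $1\le\ell\le k$. A network \eqref{eq:network} is \emph{$(k,\ell)$-completing} if every stable fixed point $x^*$ has the following two properties:
\begin{itemize}
\item[(i)] $|\supp(x^*)|=k$;
\item[(ii)] for every $\rho\subseteq\supp(x^*)$ with $|\rho|\ge\ell$, the solution with $x(0)=1_\rho$ converges to $x^*$.
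\end{itemize}
We write $N(n,k,\ell)$ for the largest number of stable fixed points of a $(k,\ell)$-completing network with at most $n$ neurons.
\end{definition}

We call $\rho$ a \emph{cue}. The cue is only an initial condition, and nothing is clamped afterwards. All neurons count towards $n$, and any active neuron may be deleted. No stable state may be set aside as spurious.

Two stable fixed points of a completing network cannot have $\ell$ active neurons in common, since that cue would converge to both. Counting $\ell$-subsets gives the \emph{packing bound}
\begin{equation}\label{eq:packing}
N(n,k,\ell)\le\binom n\ell\Big/\binom k\ell\le\Big(\frac{en}{k}\Big)^{\ell}.
\end{equation}
For $\ell=k=\lfloor n/2\rfloor$, the middle expression is the Sperner bound of \cite{CM}. The argument uses nothing about the dynamics except that they are deterministic.

\subsection{Summary of main results}

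Our first result is that, for sparse patterns, symmetric threshold-linear dynamics attain the exponent in \eqref{eq:packing}. Logarithms are natural.

\begin{theorem}[Completion capacity]\label{thm:main}
There is an absolute constant $C$ such that, for all $k\ge2$, $1\le\ell\le k$ and $n\ge700k$,
\[
\ell\log\frac nk-Ck\Big(\log\frac nk\Big)^{2/3}\ \le\ \log N(n,k,\ell)\ \le\ \ell\log\frac nk+\ell .
\]
The lower bound is achieved by inhibitory networks, that is, with all $W_{ij}\le0$.
\end{theorem}

The estimate is uniform in $k$, so it covers patterns of bounded size as well as patterns of size proportional to $n$.

\begin{corollary}\label{cor:capacity}
Fix $\alpha>0$. If $n/k\to\infty$, with $k\ge2$ and $\alpha k\le\ell\le k$, then
\[
N(n,k,\ell)=(n/k)^{(1+o(1))\ell}.
\]
In particular, $N(n,k,\ell)=n^{\ell-o(1)}$ for fixed $k\ge2$ and $\ell\le k$.
\end{corollary}

Our second result concerns the networks that were used as decoders in \cite{CM}. Given a graph $G$ on $[n]$ and parameters $0<\varepsilon<1$ and $\delta>0$, the \emph{clique network} of $G$ has weight $-1+\varepsilon$ on edges and $-1-\delta$ on non-edges. By \cite[Theorem 1.3]{CM}, taking supports is a bijection from its stable fixed points to the maximal cliques of $G$. There may be exponentially many of these. Requiring that they all be well separated reduces their number drastically.

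\begin{theorem}\label{thm:clique}
Let $G$ be a graph on $n$ vertices and let $r\ge1$. If $|\sigma\setminus\tau|\ge r$ for all distinct maximal cliques $\sigma,\tau$, then $G$ has at most $2^{n/r}$ maximal cliques. Consequently, a $(k,\ell)$-completing clique network on $n$ neurons has at most $2^{n/(k-\ell+1)}$ stable fixed points.
\end{theorem}

Theorem~\ref{thm:main} has several limitations. The stored patterns form a code chosen by the construction, and are not arbitrary. Cues may omit neurons, but we do not treat cues containing incorrect neurons. The weights involve a hierarchy of small parameters, and we give no bound on their precision or on the retrieval time. Finally, the theorem does not decide whether the Sperner bound is tight for dense patterns, a question raised in \cite{CM}.

\subsection{Application: exponentially many memories from small cues}

Fix $0<\alpha<1$, for instance $\alpha=0.01$. Choose an activity level $0<f\le1/700$ so small that $\alpha\Lambda-C\Lambda^{2/3}\ge1$ whenever $\Lambda\ge\log(1/f)$. Put $k=\lfloor fn\rfloor$ and $\ell=\lceil\alpha k\rceil$. For all large $n$, Theorem~\ref{thm:main} gives an inhibitory network with at least $e^{k}$ stable fixed points, each of which is recovered from any fraction $\alpha$ of its neurons. By Theorem~\ref{thm:clique}, a clique network with the same property has at most
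\[
2^{\,2/((1-\alpha)f)}
\]
stable fixed points, however large $n$ is. Graded synapses thus raise the capacity from a constant to an exponential in $n$.

Exponential capacity in other senses is well known. Bomze, Schachinger and Ullrich \cite{BSU} give exponential lower bounds on the number of strict local optima of a quadratic form on a simplex, with no requirement on basins. For Hopfield networks, Hillar and Tran \cite{HT} obtained $\exp(\Theta(\sqrt n))$ noise-tolerant memories. Chaudhuri and Fiete \cite{CF} obtained $\exp(\Theta(n))$ memories that tolerate a small constant fraction of errors, alongside many other local minima. Their networks correct false positives, which we do not address. Memories defined by linear constraints, and recalled by separate algorithms, appear in \cite{KSS,MR}. He and Li \cite{HL} estimate basins of attraction in chain-structured threshold-linear networks. To our knowledge, none of these works attains the packing exponent through the autonomous dynamics of a symmetric network.

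Several of our ingredients are borrowed. Patterns with one active neuron per module were used by Gripon and Berrou \cite{GB}. The use of lattice points on a sphere is due to Behrend \cite{Behrend}, and was applied to packing problems by Ruzsa and Szemer\'edi \cite{RS}. For fixed $\ell<k$, Gowers and Janzer \cite{GJ} used spheres to construct graphs with $n^{\ell-o(1)}$ cliques of size $k$, no two sharing $\ell$ vertices. This is the closest combinatorial precedent for Corollary~\ref{cor:capacity}, although it involves no dynamics and does not exclude other maximal cliques. We also use random sparse checks in the manner of Gallager \cite{Gallager}. The idea of removing an equilibrium by adding an invader is familiar from evolutionary games \cite{BCV}. Theorem~\ref{thm:clique} adapts the usual branching proof of the Moon--Moser bound \cite{MM}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The energy of a network}

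As in \cite{HSS}, let $E(x)=\frac12x^T(I-W)x-\sum_ix_i$. Equation \eqref{eq:network} reads
\[
\dot x_i=\max\{-x_i,\,-\partial_iE(x)\}.
\]
Hence $\dot E\le0$ on the nonnegative orthant, with equality only at fixed points. It follows that every limit point of a bounded trajectory is a fixed point. It also follows that every stable fixed point is a local minimum of $E$ on the orthant.

\subsection{Flows on products of simplices}

Partition the neurons into \emph{modules} $M_1,\dots,M_k$, put $m_j(x)=\sum_{i\in M_j}x_i$, and let
\[
\Delta=\{x\ge0 : m_j(x)=1\text{ for all }j\}.
\]
Let $F$ be a polynomial of degree at most two. We call $g_i=\partial_iF$ the \emph{cost} of neuron $i$, and use the following terms.
\begin{itemize}
\item A point of $\Delta$ is a \emph{rest point} if each active neuron has the least cost in its module. Equivalently, no feasible direction decreases $F$ to first order.
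\item A vertex of $\Delta$ is \emph{strict} if each active neuron is the unique neuron of least cost in its module.
\item Two neurons $i,i'$ of one module are \emph{rivals} if $(\partial_i-\partial_{i'})^2F<0$.
\end{itemize}

The \emph{flow} of $F$ is projected gradient descent on $\Delta$. It is the Lipschitz curve $p(s)\in\Delta$ for which, at almost every $s$, there are numbers $\lambda_j$ and $\bar\nu_i$ with
\begin{equation}\label{eq:flow}
p_i'=\lambda_j-g_i(p)+\bar\nu_i,\qquad \bar\nu_i\ge0,\qquad \bar\nu_ip_i=0\qquad(i\in M_j).
\end{equation}
In other words, $-p'-g(p)$ lies in the normal cone of $\Delta$ at $p$. For a compact convex set and a Lipschitz field $g$, this inclusion has a unique solution on $[0,\infty)$ from each initial point \cite[Chapter III]{Brezis}.

Almost everywhere, $p_i=0$ implies $p_i'=0$. So, almost everywhere, $\lambda_j$ is the mean cost of the active neurons of $M_j$, and every inactive neuron of $M_j$ costs at least $\lambda_j$. In particular, $|p_i'|\le2\max_{i'}|g_{i'}(p)|$. Differential inequalities below are understood to hold almost everywhere.

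\begin{lemma}\label{lem:flow}
The flow has the following properties.
\begin{itemize}
\item[(a)] (Descent) $F(p(s))$ is nonincreasing, and some limit point of $p(s)$ as $s\to\infty$ is a rest point.
\item[(b)] (Continuity) On bounded time intervals, $p$ depends continuously on the coefficients of $F$.
\item[(c)] (Comparison) If $i,i'\in M_j$, then $\frac{d}{ds}[p_i-p_{i'}]_+\le[g_{i'}-g_i]_+$.
\item[(d)] (Elimination) Let $S\subsetneq M_j$ and $\beta>0$. While every cost in $S$ exceeds every cost in $M_j\setminus S$ by at least $\beta$, the total activity of $S$ falls at rate at least $\beta/2$ until it is zero, and then stays zero.
\item[(e)] (Freezing) Choose one neuron in each of some modules, and let $p$ be the flow on the face of $\Delta$ where these neurons have activity $1$. If along $p$ each chosen neuron always has least cost in its module, ties allowed, then $p$ is also the flow on $\Delta$.
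\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:flow}, $\frac d{ds}F(p)=-|p'|^2$. Since $F$ is bounded on $\Delta$, there are times $s_m\to\infty$ at which \eqref{eq:flow} holds, $p'(s_m)\to0$ and $p(s_m)$ converges. The limit is a rest point.

(b) If $\tilde p$ is the flow for costs $\tilde g$, then \eqref{eq:flow} gives
\[
\tfrac12\tfrac d{ds}|p-\tilde p|^2\le-(g(p)-\tilde g(\tilde p))\cdot(p-\tilde p).
\]
Now apply Gronwall's inequality.

(c) When $p_i>p_{i'}$, we have $p_i'=\lambda_j-g_i$ and $p_{i'}'\ge\lambda_j-g_{i'}$.

(d) Suppose that $S$ has $a\ge1$ active neurons and $M_j\setminus S$ has $b$. Then $b\ge1$, since otherwise an inactive neuron would cost less than $\lambda_j$. The activity of $S$ therefore has derivative at most $-\beta ab/(a+b)\le-\beta/2$.

(e) In each frozen module, take $\lambda_j$ to be the cost of the chosen neuron. Then \eqref{eq:flow} holds, and solutions are unique.
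\end{proof}

\section{From flows to networks}\label{sec:transfer}

Let $\rho$ contain at most one neuron from each module. Define $\hat\rho\in\Delta$ to agree with $1_\rho$ on the modules that meet $\rho$, and to be uniform on each of the others. We call these modules \emph{cued} and \emph{uncued}, respectively.

\begin{proposition}\label{prop:transfer}
Let $k\ge2$, and let $\V$ be a set of strict vertices for $F$. Suppose that every rest point at which no two rivals are active belongs to $\V$. Then there is an inhibitory network \eqref{eq:network} on the same neurons such that:
\begin{itemize}
\item[(i)] for each $w\in\V$ there is a stable fixed point $x^w$ with the same support as $w$, and there are no other stable fixed points;
\item[(ii)] if $w\in\V$, $\rho\subseteq\supp(w)$, and $w$ is a limit point of the flow from $\hat\rho$, then the network trajectory from $1_\rho$ converges to $x^w$.
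\end{itemize}
\end{proposition}

\begin{proof}
All the notions of Section 2.2 depend only on the restriction of $F$ to $\Delta$, up to an additive constant. For $i\in M_j$ and $j'\ne j$, the identities
\[
x_i^2=x_i-\sum_{i'\in M_j\setminus\{i\}}x_ix_{i'},\qquad x_i=x_im_{j'}(x),\qquad m_j(x)m_{j'}(x)=1
\]
hold on $\Delta$. We may therefore assume that $F(x)=\frac12x^TBx$, where $B$ is symmetric, has zero diagonal, and is nonnegative between different modules. Let $J$ be the block diagonal matrix with an all-ones block for each module, and set
\[
W=I-J-\zeta B
\]
for a small $\zeta>0$. This matrix is symmetric and nonpositive, with zero diagonal. The cube $[0,1]^n$ is thus invariant and contains all fixed points. Let $K\ge1$ bound every $|g_i|$ on the cube. Writing $\delta_j=1-m_j(x)$, we have
\begin{equation}\label{eq:modular}
\dot x_i=\max\{-x_i,\ \delta_j-\zeta g_i(x)\}\quad(i\in M_j),\qquad
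E(x)=\frac12\sum_j\delta_j^2+\zeta F(x)-\frac k2 .
\end{equation}

\emph{Fixed points.} At any fixed point, \eqref{eq:modular} forces $|\delta_j|\le\zeta K$. Moreover, $\zeta g_i\ge\delta_j$ for all $i\in M_j$, with equality when $i$ is active. So every module has an active neuron, and active neurons have least cost.

For $w\in\V$ with support $\sigma$, choose a small closed ball $U_w$ about $w$, relative to the orthant and independent of $\zeta$. Since $w$ is strict, we may assume that the neurons of $\sigma$ have uniquely least costs throughout $U_w$, and that $F>F(w)$ on $(U_w\cap\Delta)\setminus\{w\}$. A fixed point in $U_w$ must have support $\sigma$, and so must satisfy $(I+\zeta B_\sigma)x_\sigma=(1,\dots,1)^T$, where $B_\sigma$ is the principal submatrix on $\sigma$. For small $\zeta$ this determines one point $x^w=w+O(\zeta)$. At this point the inputs to all other neurons are strictly negative. It is therefore a fixed point, and its Jacobian is block triangular with diagonal blocks $-I-\zeta B_\sigma$ and $-I$. Hence it is stable.

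Now take any sequence of stable fixed points with $\zeta\to0$. Each is a local minimum of $E$. None has two active rivals, because $E$ is strictly concave along a transfer of activity between rivals. Any limit point of the sequence is thus a rest point without two active rivals, and lies in $\V$. So, for small $\zeta$, all stable fixed points lie in the balls $U_w$. This proves (i).

\emph{The initial transient.} Let $x(0)=1_\rho$. By \eqref{eq:modular}, $\dot\delta_j\le-(\delta_j-\zeta K)$ when $\delta_j\ge\zeta K$, and $\dot\delta_j\ge0$ when $\delta_j\le-\zeta K$. Since $\delta_j(0)\in\{0,1\}$,
\[
-\zeta K\le\delta_j(t)\le\zeta K+\delta_j(0)e^{-t}.
\]
In a cued module this gives $|\dot x_i|\le2\zeta K$. In an uncued module it gives $|\dot x_i-\delta_j|\le3\zeta K$, so the rates in that module differ by at most $6\zeta Kt$. Put $t_0=\log(1/\zeta)$. Then $|\delta_j(t)|\le2\zeta K$ for $t\ge t_0$, and $x(t_0)\to\hat\rho$ as $\zeta\to0$.

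\emph{The slow motion.} Put $X(s)=x(t_0+s/\zeta)$. Then
\[
X_i'=\delta_j/\zeta-g_i(X)+\nu_i,\qquad \nu_i=\big[g_i(X)-\delta_j/\zeta-X_i/\zeta\big]_+ .
\]
Here $0\le\nu_i\le3K$, and $\nu_i>0$ implies $X_i\le3K\zeta$. Let $p$ be the flow from $\hat\rho$. We have
\[
(\nu_i-\bar\nu_i)(X_i-p_i)\le\nu_iX_i\le9K^2\zeta,\qquad
|(\delta_j/\zeta-\lambda_j)(m_j(X)-1)|\le6K^2\zeta .
\]
Consequently $\frac12\frac d{ds}|X-p|^2\le\|B\|\,|X-p|^2+O(\zeta)$. By Gronwall's inequality, $X\to p$ uniformly on bounded intervals as $\zeta\to0$.

\emph{Trapping.} Consider $\tilde E=(E+k/2)/\zeta=F+\sum_j\delta_j^2/(2\zeta)$. By compactness, there is $b>0$ such that $\tilde E\ge F(w)+2b$ on the bounding sphere of $U_w$ for all small $\zeta$. Choose $s$ with $p(s)$ in the interior of $U_w$ and $F(p(s))<F(w)+b$. For small $\zeta$, the point $X(s)$ is in $U_w$ and has $\tilde E<F(w)+2b$, because $\delta_j=O(\zeta)$. The trajectory can then never leave $U_w$, and so converges to the only fixed point there. There are finitely many pairs $(w,\rho)$, so one value of $\zeta$ serves for all of them.
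\end{proof}

\section{Rigid codes from points on a sphere}\label{sec:geometry}

During retrieval, an uncued module will hold a mixture of symbols. We therefore need codes in which $\ell$ symbols determine a word even among such mixtures.

Let $\Pi$ be the set of nonnegative $k\times q$ arrays $y=(y_{ja})$ whose rows sum to $1$. For a word $c\in[q]^k$, let $y^c\in\Pi$ be the array with $y^c_{jc_j}=1$ for all $j$.

\begin{definition}
A nonempty code $\C\subseteq[q]^k$ is \emph{$\ell$-rigid} if there is an affine subspace $\LL\subseteq\RR^{k\times q}$ such that:
\begin{itemize}
\item[(i)] $\C=\{c : y^c\in\LL\}$;
\item[(ii)] if $c\in\C$, and $y\in\Pi\cap\LL$ agrees with $y^c$ in at least $\ell$ rows, then $y=y^c$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:code}
There is an absolute constant $C'$ such that, for all $q\ge100$ and $1\le\ell\le k$, some $\ell$-rigid code $\C\subseteq[q]^k$ satisfies
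\[
\log|\C|\ge\ell\log q-C'k(\log q)^{2/3}.
\]
\end{proposition}

We regard each row of $y$ as a mass distribution on a sphere, and impose linear equations on the centers of mass. The equations come from the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:matrix}
Let $k\ge1$, $0\le r\le k$ and $d\ge3$ be integers. There is a nonnegative integer matrix $H$, with $k$ columns and $R\le r+3k/d$ rows, such that any $r$ columns are linearly independent over $\RR$, and
\[
\prod_{t=1}^R\Big(1+\sum_jH_{tj}\Big)\le e^{9dk}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
Put $\Lambda=\log q$, $d=\lceil\Lambda^{1/3}\rceil+2$ and $D=\lceil(dq)^{1/(d-2)}\rceil$. The squared norm takes at most $dD^2$ values on $\{0,\dots,D-1\}^d$. Since $D^{d-2}/d\ge q$, this grid contains distinct points $\xi_1,\dots,\xi_q$ of equal norm.

Take $H$ from Lemma~\ref{lem:matrix} with $r=k-\ell$. As $c$ ranges over $[q]^k$, the tuple $(\sum_jH_{tj}\xi_{c_j})_{t\le R}$ takes at most $D^{dR}e^{9d^2k}$ values. Let $(b_t)$ be a most frequent value, and put
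\[
\LL=\Big\{y : \sum_jH_{tj}\sum_ay_{ja}\xi_a=b_t\text{ for all }t\Big\},\qquad \C=\{c : y^c\in\LL\}.
\]
We have $d\log D\le d\log2+\frac d{d-2}(\Lambda+\log d)=\Lambda+O(\Lambda^{2/3})$ and $R\le k-\ell+3k\Lambda^{-1/3}$. Hence
\[
\log|\C|\ge k\Lambda-Rd\log D-9d^2k\ge\ell\Lambda-O(k\Lambda^{2/3}).
\]

It remains to check (ii). Let $y$ and $c$ be as there, and let $\bar\xi_j=\sum_ay_{ja}\xi_a$ be the center of mass of row $j$. The differences $\bar\xi_j-\xi_{c_j}$ vanish for all but at most $r$ indices, and satisfy $\sum_jH_{tj}(\bar\xi_j-\xi_{c_j})=0$ for every $t$. By independence of the columns, they all vanish. Since the $\xi_a$ have equal norms,
\[
\sum_ay_{ja}\,|\xi_a-\xi_{c_j}|^2=2|\xi_{c_j}|^2-2\,\bar\xi_j\cdot\xi_{c_j}=0 .
\]
All the mass of row $j$ is therefore at $c_j$.
\end{proof}

\section{A flow that completes a rigid code}\label{sec:energy}

This section proves the key technical result.

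\begin{proposition}\label{prop:realize}
Let $k\ge2$, $1\le\ell\le k$ and $q\ge100$, and let $\C\subseteq[q]^k$ be $\ell$-rigid. There is an inhibitory $(k,\ell)$-completing network on $3q(k+2)+k$ neurons with exactly $|\C|+1$ stable fixed points.
\end{proposition}

If the cue could be clamped, descent on the squared distance to $\LL$ would recover the codeword. Two difficulties remain. The cue must hold itself in place, without the uncued modules committing early to wrong symbols. In addition, any mechanism that holds a cue in place also stabilizes words outside $\C$, and these must be removed.

\subsection{The construction}

For each symbol $a\in[q]$, module $j$ has an \emph{entry} neuron $u_{ja}$, a \emph{relay} neuron $v_{ja}$ and a \emph{latch} neuron $h_{ja}$. It also has one \emph{blank} neuron $z_j$. We use the same letters for neurons and their activities.

In module $1$ only, every entry, relay and latch comes in three copies, with \emph{labels} $0$, $+$ and $-$. There $u_{1a}$, $v_{1a}$ and $h_{1a}$ denote sums over the three copies, and $\pi_0$, $\pi_+$ and $\pi_-$ denote the total activity carrying each label. The number of neurons is $3q(k+2)+k$.

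For $c\in\C$, let $w^c$ be the vertex of $\Delta$ supported on the latches $h_{jc_j}$, with label $0$ in module $1$. Let $w^\circ$ be the vertex supported on the blanks. These $|\C|+1$ vertices will be the memories.

Put $y_{ja}=u_{ja}+v_{ja}+h_{ja}$, and let
\[
P(x)=\tfrac12\operatorname{dist}(y,\LL)^2,
\]
a convex quadratic function of $x$. Choose an affine function $\phi$ that vanishes on $\LL$ and has $|\phi(y^c)|\ge1$ for all $c\notin\C$. A large multiple of a generic affine function vanishing on $\LL$ will do. Define two \emph{alarms},
\[
A_\pm(x)=\pm\phi(y)+\kappa\Big(k-\sum_{j,a}h_{ja}\Big)-\frac12 .
\]
We take $\kappa\ge50$ large enough that the following holds on $\Delta$:
\begin{itemize}
\item[$(*)$] If $A_+,A_-\le0$, and each module has at most one symbol $a$ with $h_{ja}>0$, then there is $c\in\C$ with $h_{jc_j}\ge0.99$ for all $j$.
\end{itemize}
This is possible because the hypotheses give $|\phi(y)|\le\frac12$, and leave at most $1/(2\kappa)$ of the activity off the latches of a single word $c$. For large $\kappa$ we get $|\phi(y^c)|<1$, and so $c\in\C$.

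With $\Gamma=600k$, define
\begin{align}
F={}&\sum_{j,a}h_{ja}(1-v_{ja}-h_{ja})+\Gamma z_1\Big(\pi_0-\frac18\Big)+8\sum_{j\ge2}z_j(1-z_j-2z_1)\notag\\
&+\gamma P+\eta\sum_{j,a}(2u_{ja}+v_{ja})-\mu(\pi_+A_++\pi_-A_-).\label{eq:F}
\end{align}
The positive parameters $\gamma$, $\eta$ and $\mu$ will be chosen in that order, each sufficiently small in terms of the previous ones.

The first sum holds cued latches in place. The term $\gamma P$ then finds the missing symbols, using entries and relays only. Activity is shared between these two types, which keeps the latches of uncued modules from opening. More slowly, the $\eta$ term moves activity from entries to relays to latches. Slowest of all, a persistent alarm drains label $0$, which releases $z_1$ and sends the whole system to $w^\circ$.

We always take the parameters small enough that the second line of \eqref{eq:F} contributes at most $0.01$, in absolute value, to each first and second partial derivative on $\Delta$. The first line gives the following costs:
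\begin{equation}\label{eq:costs}
\begin{gathered}
u_{ja}:\ 0,\qquad v_{ja}:\ -h_{ja},\qquad h_{ja}:\ 1-v_{ja}-2h_{ja},\\
z_1:\ \Gamma\big(\pi_0-\tfrac18\big)-16\sum_{j\ge2}z_j,\qquad z_j\ (j\ge2):\ 8(1-2z_j-2z_1),
\end{gathered}
\end{equation}
together with an extra $\Gamma z_1$ for each neuron of label $0$. The costs in the top row lie in $[-1,1]$. We also need two exact differences for the full function $F$:
\begin{align}
g(\text{label }0)-g(\text{label }\pm)&=\Gamma z_1+\mu A_\pm,\label{eq:label}\\
g(v_{ja})-g(h_{ja})&=v_{ja}+h_{ja}-1+\eta-\mu\kappa(\pi_++\pi_-).\label{eq:relay}
\end{align}
The first compares copies of the same neuron in module $1$. In the second, and whenever we compare different types in module $1$, we compare copies with the same label. We require $\mu\kappa<\eta$.

\subsection{There are no spurious states}

\begin{lemma}\label{lem:rest}
The vertices $w^\circ$ and $w^c$, for $c\in\C$, are strict. Let $x$ be a rest point.
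\begin{itemize}
\item[(i)] If $A_+(x)>0$ or $A_-(x)>0$, then $x=w^\circ$.
\item[(ii)] If no two rivals are active at $x$, then $x=w^\circ$ or $x=w^c$ for some $c\in\C$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $\pi_0=0$. By \eqref{eq:costs}, $z_1$ is uniquely cheapest in module $1$, so $z_1=1$. Each other blank then costs less than $-7$ and is uniquely cheapest in its module. Hence $x=w^\circ$, and the same comparisons show that $w^\circ$ is strict. If an alarm is positive, then \eqref{eq:label} forces $\pi_0=0$. This proves (i).

For (ii) we may assume $\pi_0>0$, so that $A_\pm\le0$. The blank $z_1$ is a rival of every neuron of label $0$, and hence $z_1=0$. Latches of different symbols in one module are also rivals. By $(*)$, there is $c\in\C$ with $h_{jc_j}\ge0.99$ for all $j$.

These latches cost at most $-0.97$. Entries, neurons of other symbols, and the blanks $z_j$ with $j\ge2$ all cost at least $-0.01$, and so are inactive. Thus $v_{jc_j}+h_{jc_j}=1$, and \eqref{eq:relay} shows that the relays are inactive too. Now $A_\pm=-\frac12$, and \eqref{eq:label} gives $\pi_0=1$. Hence $x=w^c$. At $w^c$ all these comparisons are strict and $z_1$ has positive cost, so $w^c$ is strict.
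\end{proof}

\subsection{Retrieval}

\begin{lemma}\label{lem:blank}
If $\rho$ is a nonempty set of blanks, then $w^\circ$ is a limit point of the flow from $\hat\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:costs}, a blank with activity $1$ is cheapest in its module, whatever the state of the other modules. By freezing, the cued blanks stay at $1$. So $k-\sum h_{ja}\ge1$ at all times, and $\max\{A_+,A_-\}\ge\kappa-\frac12$. Now apply Lemma~\ref{lem:flow}(a) and Lemma~\ref{lem:rest}(i).
\end{proof}

\begin{lemma}\label{lem:retrieve}
The parameters $\gamma,\eta,\mu>0$ can be chosen so that, for every $c\in\C$ and every $\rho\subseteq\supp(w^c)$ with $|\rho|\ge\ell$, the flow from $\hat\rho$ converges to $w^c$.
\end{lemma}

\begin{proof}
There are finitely many pairs $(c,\rho)$, and each will impose only smallness conditions on the successive parameters. So we may fix one pair. We switch the parameters on one at a time.

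\medskip
\emph{Step 1. If $\mu=0$ and $\gamma,\eta\ge0$, then the cued modules never move, $\pi_0\ge0.3$ at all times, and all blanks are zero for $s\ge1$.}

Consider the flow with the cued modules frozen. If module $1$ is cued, then $z_1=0$ and $\pi_0=1$. Suppose it is uncued, so that each of its neurons starts at $\omega=1/(9q+1)$. While $\pi_0\ge\frac14$ and $z_1\le\frac1{16}$, the cost of $z_1$ exceeds all others in its module by at least
\[
\Gamma/16-16k-2\ge\Gamma/32 .
\]
By elimination, $z_1(s)\le[\omega-\Gamma s/64]_+$, and so $\int\Gamma z_1\,ds\le32\omega^2$.

Let $\Theta$ be the sum of $[p_i-p_{i'}]_+$ over the $6q$ pairs in which $i$ has label $+$ or $-$ and $i'$ is its copy of label $0$. Initially $\Theta=0$. By comparison and \eqref{eq:label},
\[
\Theta\le192q\omega^2<3/q\le0.03 .
\]
Since $1-z_1=\pi_0+\pi_++\pi_-\le3\pi_0+\Theta$, we get $\pi_0\ge0.3$. The two inequalities assumed above thus hold with room to spare, and by continuity they persist for all time.

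In an uncued module $j\ge2$, the blank starts below $\frac1{16}$. While it stays there, it costs at least $4$ more than every other neuron of the module. By elimination, it vanishes before time $1$ and stays zero.

Finally, $z_1\le\omega$ at all times. So \eqref{eq:costs}--\eqref{eq:relay} show that each cued latch always has least cost in its module. By freezing, the curve we have described is the flow on $\Delta$.

\medskip
\emph{Step 2. If $\eta=\mu=0$ and $\gamma>0$ is small, then $F(p(s))\to0$.}

When $\gamma=0$ as well, both $F$ and $\hat\rho$ are invariant under permuting the symbols of an uncued module. By uniqueness, $y_{ja}\le1/q$ in such a module at all times. By continuity, for small $\gamma>0$ we have $y_{ja}\le2/q\le0.02$ in every uncued module for $0\le s\le5$. Fix such a $\gamma$.

Let $S$ consist of the latches and the blank of an uncued module. For $1\le s\le5$, every neuron of $S$ costs at least $0.95$, while entries and relays cost at most $0.01$. By elimination, $S$ is inactive at time $5$.

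As long as $S$ remains inactive, an entry and its corresponding relay have equal costs. Comparison, summed over labels if $j=1$, gives
\[
v_{ja}(s)-u_{ja}(s)\le v_{ja}(5)\le0.02,
\]
and hence $v_{ja}(s)\le0.51$. Every neuron of $S$ then costs at least $0.48$. This gap persists for a short further time, during which elimination keeps $S$ inactive. It follows that $S$ is inactive for all $s\ge5$.

From time $5$ on, the flow thus lies in the face where the cued modules are frozen and the other modules use only entries and relays. On this face $F=\gamma P$ is convex, and it vanishes wherever $y=y^c$. Any rest point in the face therefore has $F=0$. Lemma~\ref{lem:flow}(a) gives the claim.

\medskip
\emph{Step 3. If $\mu=0$ and $\eta>0$ is small, then the flow has a limit point $x^\star$ with $h_{jc_j}=1$ for all $j$ and $\pi_0\ge0.3$.}

By Step 1, for $s\ge1$ the flow lies in the face $\Delta'$ where the cued modules are frozen and all blanks vanish. On $\Delta'$ we have $y\in\Pi$ and $F\ge\gamma P$. Rigidity says that $P=0$ on $\Delta'$ only if $y=y^c$. By compactness, there is $b>0$ such that
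\[
x\in\Delta'\ \text{ and }\ \gamma P(x)\le b\quad\Longrightarrow\quad y_{jc_j}\ge0.99\ \text{ for all }j .
\]
By Step 2 and continuity, for small $\eta$ we have $F\le b$ at some time $s\ge1$, and hence ever after. Fix such an $\eta$. Let $x^\star$ be a limit point of the flow that is a rest point. It satisfies $y_{jc_j}\ge0.99$ and $\pi_0\ge0.3$.

Each entry costs $h_{ja}+\eta$ more than its relay, so no entry is active at $x^\star$. A latch of a symbol $a\ne c_j$ costs at least $0.97$, so it is inactive as well. Let $\tilde x$ be obtained from $x^\star$ by moving all activity on the relays of symbols $a\ne c_j$ to the relay of $c_j$, in every module. Then $P(\tilde x)=0$.

By \eqref{eq:costs}, the first line of \eqref{eq:F} has nonpositive derivative in the direction $\tilde x-x^\star$. The $\eta$ term does not change. Since $P$ is convex and $x^\star$ is a rest point,
\[
0\le\nabla F(x^\star)\cdot(\tilde x-x^\star)\le-\gamma P(x^\star).
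\]
Hence $P(x^\star)=0$, and so $y=y^c$. Now $v_{jc_j}+h_{jc_j}=1$, and \eqref{eq:relay} gives $h_{jc_j}=1$.

\medskip
\emph{Step 4. If $\mu>0$ is small, then the flow converges to $w^c$.}

Let $Y=\{x\in\Delta : h_{jc_j}=1\text{ for all }j,\ \pi_0\ge\frac14\}$. When $\mu=0$, at every point of $Y$ the latches of $c$ are cheaper than all other neurons of their modules by at least $\eta$. So there is a neighborhood $U$ of $Y$ on which this gap is at least $\eta/2$ for all small $\mu$.

By Step 3 and continuity, the flow passes as close to $x^\star$ as we wish when $\mu$ is small. From a point at distance $\tau$ from $x^\star$, elimination removes all activity outside the latches of $c$ within time $O(\tau/\eta)$, provided the flow stays in $U$. The speed is bounded independently of $\mu$. So, for small $\tau$, the flow does stay in $U$ during this time and keeps $\pi_0\ge\frac14$. It therefore enters $Y$.

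While only the latches of $c$ are active, we have $A_\pm=-\frac12$. By \eqref{eq:label}, the copy of $h_{1c_1}$ with label $0$ is then cheaper than its other copies by $\mu/2$. Elimination shows that the other neurons stay inactive and that $\pi_0$ increases to $1$ in finite time. The flow thus remains in $Y$, reaches $w^c$, and stays there.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:realize}]
Choose the parameters as in Lemma~\ref{lem:retrieve}, with $\mu\kappa<\eta$, and let $\V=\{w^\circ\}\cup\{w^c : c\in\C\}$. By Lemma~\ref{lem:rest}, Proposition~\ref{prop:transfer} applies. It gives an inhibitory network with exactly $|\C|+1$ stable fixed points, each having one active neuron per module. By Lemmas~\ref{lem:blank} and~\ref{lem:retrieve}, together with Proposition~\ref{prop:transfer}(ii), each of them attracts all of its cues of size at least $\ell$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:clique}}\label{sec:proofs}

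\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is \eqref{eq:packing}. For the lower bound, let $q=\lfloor n/(7k)\rfloor\ge100$. Take the code from Proposition~\ref{prop:code}, and apply Proposition~\ref{prop:realize}. The resulting network has $3q(k+2)+k\le7kq\le n$ neurons. Since $\log q=\log(n/k)-O(1)$ and $\ell\le k$,
\[
\log N(n,k,\ell)\ge\ell\log q-C'k(\log q)^{2/3}\ge\ell\log\frac nk-Ck\Big(\log\frac nk\Big)^{2/3}
\]
for an absolute constant $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
We use induction on $n$. The graph with no vertices has one maximal clique, the empty set. For a vertex $i$, let $f(i)$ be the number of maximal cliques containing $i$. Deleting $i$ from these cliques gives exactly the maximal cliques of the graph induced on the neighbors of $i$, so that graph also satisfies the hypothesis.

Choose a vertex $v$ with the fewest non-neighbors. Let $T$ be its set of non-neighbors, excluding $v$ itself, and put $t=|T|$. By induction,
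\[
f(i)\le2^{(n-1-t)/r}\quad\text{for every vertex }i .
\]
If every maximal clique contains $v$, we are done.

Otherwise, let $\sigma$ be any maximal clique with $v\notin\sigma$. Extend the clique $(\sigma\setminus T)\cup\{v\}$ to a maximal clique $\tau$. Then $\tau\ne\sigma$ and $\sigma\setminus\tau\subseteq T$, so $|\sigma\cap T|\ge r$. In particular, $t\ge r$. The number of maximal cliques is therefore at most
\[
f(v)+\frac1r\sum_{i\in T}f(i)\le\Big(1+\frac tr\Big)2^{(n-t)/r}\le2^{n/r},
\]
because $1+x\le2^x$ for $x\ge1$.

In a $(k,\ell)$-completing clique network, all maximal cliques have size $k$, and any two share at most $\ell-1$ vertices. The last statement follows on taking $r=k-\ell+1$.
\end{proof}

The exponent $n/r$ has the right order. Take $\lfloor n/(3r)\rfloor$ groups, each consisting of three disjoint cliques of size $r$, and join all pairs of vertices in different groups. This graph satisfies the hypothesis and has $3^{\lfloor n/(3r)\rfloor}$ maximal cliques.

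\section{Appendix: proof of Lemma~\ref{lem:matrix}}

If $r=0$, take the matrix with no rows. Otherwise choose a prime $p$ with $2e^d\le p\le4e^d$. For $1\le s\le k$, put
\[
R(s)=\Big\lfloor s+\frac sd\log\frac{4ek}{s}\Big\rfloor .
\]
This is nondecreasing in $s$. Since $\log(4ex)\le3\sqrt x$ for $x\ge1$,
\[
R(s)\le s+3\sqrt{sk}/d\le2\sqrt{sk}.
\]
We use $R=R(r)$ rows, so that $R\le r+3k/d$ and $R\le2k$.

Choose the entries of $H$ independently, as follows. An entry in row $t$ is \emph{selected} with probability $\min\{1,\,4k(\log p)/t^2\}$. Selected entries are uniform on $\{0,\dots,p-1\}$, and the others are zero.

Fix a vector in $\mathbb F_p^k$ with exactly $s$ nonzero coordinates, where $1\le s\le r$. If $t\le R(s)$, then $s\ge t^2/(4k)$. So, with probability at least $1-1/p$, row $t$ has a selected entry in the support of the vector. This row thus annihilates the vector modulo $p$ with probability at most $2/p$. Since $2/p\le e^{-d}$, all rows annihilate it with probability at most
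\[
(2/p)^{R(s)}\le(2/p)^{s-1}(4ek/s)^{-s}.
\]
Up to scalar multiples, there are at most $(ek/s)^sp^{s-1}$ such vectors. The probability that some $r$ columns are dependent modulo $p$ is therefore at most $\sum_{s=1}^r2^{-s-1}<\frac12$. Columns that are independent modulo $p$ have a nonzero maximal minor, and so are independent over $\RR$.

For $t\le R$, the expectation of $1+\sum_jH_{tj}$ is at most
\[
1+p(\log p)(2k/t)^2\le p^2(2k/t)^2 .
\]
The rows are independent, so the product of these quantities has expectation at most
\[
\prod_{t=1}^{2k}p^2(2k/t)^2\le(ep)^{4k}.
\]
By Markov's inequality, with probability at least $\frac12$ the product is at most $2(ep)^{4k}\le e^{9dk}$. Both required properties therefore hold for some $H$.\qed

\end{document}
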